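# Optimal weight efficiency of Hebbian associative memories at small retrieval error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barra, Catania, Decelle and Seoane found that a bidirectional associative memory (BAM) needs fewer weights than a Hopfield network, and suggested that richer architectures could save more. We determine the largest possible saving at small retrieval error. We consider all networks of binary neurons that store independent unbiased patterns by Hebb's rule, on any graph and with a pattern-independent gain of either sign on each link. Retrieval means that a stable state differs from a pattern on at most a fraction $\delta$ of the neurons. Taking the thermodynamic limit first and then $\delta\to0$, the least number of weights per stored bit is $(\frac12+o(1))\log_2\ln(1/\delta)$. The Hopfield model and the BAM need exponentially more, at least $(1-o(1))\ln(1/\delta)$. The optimum is approached by very asymmetric BAMs with anti-Hebbian couplings inside the small layer, whose retrieval states dominate the Gibbs measure at low temperature. A multilayer network attains the same order, with a larger constant, under single-neuron dynamics started from a sufficiently accurate cue.

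## I. Introduction

The theory of Amit, Gutfreund and Sompolinsky [1] rates a Hopfield network by the number of patterns it holds per neuron. At extensive load, retrieval is never perfect. Newman [2] and Komlós and Paturi [3] proved that the fraction of wrong neurons is small at small load, and Loukianova [4] proved that it is positive. Retrieval guarantees also exist on well-connected sparse graphs [5], and the free energy of the fully connected model has recently been determined [6].

Once the graph is allowed to vary, it is natural to count weights instead of neurons. Kosko's BAM [7] keeps only the links between two layers. Building on Ref. [8], Barra, Catania, Decelle and Seoane [9] computed its phase diagram for all ratios of the layer sizes. They found that it stores fewer patterns than the Hopfield model but uses its weights better, and they left open whether more layers would amplify the gain.

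Three-layer networks and their synaptic savings have since been studied by mean-field methods [10, 11], and anti-Hebbian links between layers have been used to separate mixtures [12]. One can also gain by abandoning Hebb's pairwise rule, through the projection rule [13], dreaming [14] or exponential interactions [15]. To our knowledge, the gain available from the architecture alone has not been determined.

Here we keep Hebb's rule and optimize over all architectures. With $c$ weights per stored bit and $c$ large, the error of a Hopfield network or a BAM is at least $e^{-(1+o(1))c}$. We show that the best achievable error is
$$\exp\big(-4^{(1+o(1))c}\big).$$
The construction comes from Section V of Ref. [9], where couplings inside the layers interpolate between the BAM and two Hopfield models. We keep these couplings in the small layer only and reverse their sign. The small layer then makes errors, placed so as to cancel the crosstalk felt by the large layer.

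Inhibition of this quadratic form is familiar from the analog-to-digital converter of Tank and Hopfield [16] and from predictive coding [17]. Our contribution is to use it against Hebbian crosstalk, to find the exact rate, and to prove that no other architecture has a better one.

Section II defines the networks and states the main result. Section III treats the equilibrium of the BAM with lateral inhibition, and Section IV proves the lower bounds. Section V deals with single-neuron dynamics, and Section VI lists what remains open. Three technical lemmas are proved in the Appendices.

## II. Model

Let $n$ neurons $\sigma_i=\pm1$ store $K$ patterns $\xi^\mu$ whose entries are independent uniform signs. The vector $\xi_i\in\{\pm1\}^K$ collects the entries at neuron $i$. An *architecture* is a deterministic symmetric real matrix of gains $a_{ij}$, with zero diagonal and no zero row. It defines
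$$w_{ij}=a_{ij}\,\xi_i\cdot\xi_j,\qquad H(\sigma)=-\sum_{i<j}w_{ij}\sigma_i\sigma_j,\qquad h_i=\sum_jw_{ij}\sigma_j. \tag{1}$$
This covers the Hopfield model, the BAM, diluted networks, and networks with any number of layers. A state is *stable* if $\sigma_ih_i\ge0$ for all $i$, that is, if no single flip lowers $H$.

If $W$ is the number of pairs $i<j$ with $a_{ij}\ne0$, the *cost* is $W/(Kn)$, the number of weights per stored bit. We consider sequences of architectures with $n,K\to\infty$ at any relative speed, and "w.h.p." means with probability tending to one. A sequence *retrieves with error* $\delta$ if w.h.p. some stable state differs from $\xi^1$ on at most $\delta n$ neurons. Let $c_*(\delta)$ be the infimum of the numbers $c$ for which some sequence of cost at most $c$ does so.

**Theorem 1.** *As $\delta\to0$,*
$$c_*(\delta)=\big(\tfrac12+o(1)\big)\log_2\ln(1/\delta). \tag{2}$$

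The upper bound follows from Theorem 2 and the lower bound from Theorem 3. Our definition of retrieval is weak, which makes the lower bound stronger. The constructions satisfy considerably more.

Throughout, $|\cdot|$ is the Euclidean norm, $e_\mu$ is a basis vector of $\mathbb R^K$, and $\Phi$ is the standard normal distribution function. The overlap vector of a layer of $M$ neurons is $m=M^{-1}\sum_i\sigma_i\xi_i$. We write
$$\Sigma(p)=-p\ln p-(1-p)\ln(1-p),\qquad \Sigma_\lambda=\Sigma\big(\tfrac{1-\lambda}2\big).$$

## III. Equilibrium analysis of the BAM with lateral inhibition

### A. Basic setting

As in Ref. [9], take layers of sizes $N$ and $\bar N$ with overlaps $m$ and $\bar m$, and put $L=\sqrt{N\bar N}$ and $\gamma=\lim\sqrt{N/\bar N}$. For $0<\lambda<1$ define
$$\frac HL=-m\cdot\bar m+\frac{|\bar m|^2}{2\lambda}=\frac{|\bar m-\lambda m|^2}{2\lambda}-\frac\lambda2|m|^2. \tag{3}$$
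Up to a constant this has the form (1), with gain $1/L$ between the layers and $-L/(\lambda\bar N^2)$ inside the second one. We set $\bar N=\lfloor cK\rfloor$. Then $W=N\bar N+\binom{\bar N}2\le\bar Nn$, so the cost is at most $c$.

The field on a neuron of the first layer is proportional to $\xi_i\cdot\bar m$. If the second layer sat exactly on its pattern, the other $K-1$ components of $\bar m$ would create crosstalk of variance about $1/c$. But this layer has $2^{cK}$ states, or $c$ bits for each component. One may therefore hope to reduce the variance to about $4^{-c}$, and the square in (3) rewards the states that do so.

Call a layer of $M$ neurons *$\kappa$-regular* if, for all $v\in\mathbb R^K$,
$$\Big|\frac1M\sum_i(\xi_i\cdot v)^2-|v|^2\Big|\le\kappa|v|^2, \tag{4a}$$
$$\Big|\frac1M\sum_i|\xi_i\cdot v|-\mathbb E|\xi\cdot v|\Big|\le\kappa|v|, \tag{4b}$$
$$\frac1M\#\{i:|\xi_i\cdot v|\ge1\}\le2e^{-1/(8|v|^2)}+\kappa. \tag{4c}$$

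**Lemma 1.** *A layer of $M\ge K$ neurons is w.h.p. $C_0\sqrt{K/M}$-regular, where $C_0$ is absolute. In a $\kappa$-regular layer with $\kappa\le1$, a state with a fraction $\phi$ of errors relative to pattern $\mu$ satisfies*
$$|m|^2\le1+\kappa,\qquad|m-e_\mu|\le\kappa+\sqrt{8\phi}. \tag{5}$$
*Moreover, for every state and every $v\neq0$,*
$$m\cdot v\le|v|\Big(1+\kappa-\frac{D(v)^2}{648}\Big),\qquad D(v)=\min_{\nu,\pm}\Big|\frac v{|v|}\pm e_\nu\Big|. \tag{6}$$

This is proved in Appendix A. The next lemma, proved in Appendix B, says that almost all the entropy of the small layer can be spent on cancelling crosstalk.

**Lemma 2.** *Fix $\lambda,\epsilon\in(0,1)$ and $c\ge c_0(\lambda,\epsilon)$, and let $\bar N=\lfloor cK\rfloor$. For each fixed $y\in(0,\lambda]$, w.h.p. there is for every $\mu$ a state of the second layer with*
$$|\bar m-ye_\mu|\le e^{-(1-\epsilon)\Sigma_\lambda c}.$$

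### B. The retrieval phase

A *cue of overlap* $x$ is the first-layer part of $\xi^1$ with each bit flipped independently with probability $(1-x)/2$. By *reverberation* we mean alternately setting the second and the first layer to a minimizer of $H$, with the other layer frozen. For the ordinary BAM this is the noiseless parallel dynamics of Ref. [9].

**Theorem 2.** *Fix $\lambda,\epsilon\in(0,1)$ and $x\in(0,1]$. Let $c$ be large enough, put*
$$\delta=\exp\big(-e^{2(1-\epsilon)\Sigma_\lambda c}\big),$$
*and fix $\gamma$ large enough in terms of these parameters. Then w.h.p. the network (3) has the following properties.*

*(a) Every pattern lies within distance $\delta n$ of a stable state, whose second layer has overlap within $1/c$ of $\lambda$.*

*(b) Every ground state lies within $\delta n$ of a pattern or of its opposite. At any sufficiently large fixed inverse temperature $\beta$, the same holds outside a set of exponentially small Gibbs weight.*

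*(c) From a cue of overlap $x$, reverberation stays within $\delta n$ of $\xi^1$ from the first update of the first layer onward.*

*Proof.* Constants $C$ depend only on $\lambda$ and $x$. Apply Lemma 2 with $\epsilon/2$ in place of $\epsilon$, for $y=\lambda$ and $y=\lambda x$, and call its accuracy $\theta=e^{-(1-\epsilon/2)\Sigma_\lambda c}$. Then $\theta^2\ln(1/\delta)\to0$ as $c\to\infty$, and $\delta\le\theta^4$ for large $c$.

Choose $\gamma$ so large that $\bar N\le\delta N/2$ and the first layer is $\kappa$-regular with $\kappa=\delta/8$. For either value of $y$, (4c) with $v=2(\bar m-ye_\mu)/y$ gives
$$|\bar m-ye_\mu|\le C\theta\ \Longrightarrow\ \xi_i^\mu(\xi_i\cdot\bar m)>y/2\ \text{ for all but }\delta N/4\text{ neurons }i. \tag{7}$$

*Energy landscape.* Put the first layer on pattern $\mu$ and the second in the state of Lemma 2 with $y=\lambda$. Then $|m|\ge1$ and $|\bar m-\lambda m|\le2\theta$, so $H/L\le-\lambda/2+2\theta^2/\lambda$. Let
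$$\mathcal L=\{H/L\le-\lambda/2+3\theta^2/\lambda\}.$$
For any state with $r=|\bar m|>0$, (6) gives
$$\frac HL+\frac\lambda2\ge\frac{(r-\lambda)^2}{2\lambda}+r\Big(\frac{D(\bar m)^2}{648}-\kappa\Big).$$
On $\mathcal L$ this forces first $r\le2$, and then $|r-\lambda|\le C\theta$ and $D(\bar m)\le C\theta$. Hence $\mathcal L$ splits into $2K$ nonempty valleys, in which $\bar m$ is within $C\theta$ of one of the points $\pm\lambda e_\mu$. A flip moves $\bar m$ by at most $2\sqrt K/\bar N\to0$, so it cannot connect two valleys.

(a) The lowest state of a valley is therefore stable. By (7) it has at most $\delta N/4+\bar N\le\delta n$ errors, and its second-layer overlap is within $C\theta\le1/c$ of $\lambda$.

(b) A state with $H\le\min H+\delta\lambda L/4$ belongs to $\mathcal L$, say to the valley of $\lambda e_\mu$. Correcting a wrong neuron that satisfies the inequality in (7) lowers $H$ by more than $\lambda L/N$, and these decrements add. There are thus at most $\delta N/4$ such neurons, and at most $\delta N/2+\bar N\le\delta n$ errors in all. The remaining states have total Gibbs weight at most $2^ne^{-\beta\delta\lambda L/4}$, which is exponentially small for large $\beta$.

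(c) By the law of large numbers, the cue satisfies $|m-xe_1|\le2\sqrt{K/N}\le\theta$ w.h.p. Suppose that $|m-x'e_1|\le\theta$ with $x'\in\{x,1\}$. The second layer minimizes $|\bar m-\lambda m|$, so comparison with the state of Lemma 2 gives $|\bar m-\lambda x'e_1|\le3\theta$. By (7), the next state of the first layer has at most $\delta N/4$ errors. By (5) it satisfies $|m-e_1|\le\theta$, and the argument repeats. ∎

The small layer still carries its part of the pattern. For $\lambda=0.98$ about 99% of its neurons are correct, and the overall error is already doubly exponentially small in $c$. As $\lambda\to0$ we have $\Sigma_\lambda\to\ln2$, which gives the upper bound in (2).

## IV. Lower bounds for arbitrary architectures

### A. Basic setting

The difficulty is that a stable state depends on all the patterns and, as we have just seen, may place its errors to its advantage. We use the fact that a state with few errors carries little information about the pattern entries at a typical neuron.

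Let $\zeta_i=(\xi_i^1\xi_i^\mu)_{\mu\ge2}$ and $s_i=\xi_i^1\sigma_i$. The $\zeta_i$ are independent uniform sign vectors, and stability reads $s_if_i(s)\ge0$, where
$$f_i(s)=\sum_ja_{ij}s_j(1+\zeta_i\cdot\zeta_j).$$
Let $a_i$ be the $i$-th row of gains and $d_i$ the number of its nonzero entries. Terms $o(1)$ in this section refer to $n,K\to\infty$ and are uniform in $i$.

Assume retrieval with error $\delta\le1/2$. Choose, as a function of the $\zeta_i$, a stable state $s$ whose error set $S=\{i:s_i=-1\}$ has at most $\delta n$ elements. If there is none, put $s=\mathbf1$. Then
$$\frac1n\sum_i\mathbb P\big(f_i(s)<0\big)\le\delta+o(1). \tag{8}$$

Give the neurons independent uniform times $t_i\in[0,1]$. Let $Y_i$ consist of all the times, the whole state $s$, and the vectors $\zeta_j$ with $t_j<t_i$. Let $\mathbb P_i'$ be the law of $(\zeta_i,Y_i)$ when $\zeta_i$ is replaced by an independent copy and $Y_i$ is left unchanged.

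**Lemma 3.** *There are numbers $I_i\ge0$ with $\sum_iI_i\le n\Sigma(\delta)$ such that every event $E$ determined by $(\zeta_i,Y_i)$ satisfies*
$$\tfrac12\mathbb P_i'(E)-I_i\le\mathbb P(E)\le2\mathbb P_i'(E)+I_i. \tag{9}$$

*Proof.* Let $I_i$ be the mutual information between $\zeta_i$ and $Y_i$. Since $\zeta_i$ is independent of the times and of the earlier vectors,
$$I_i=I\big(\zeta_i;s\mid t,(\zeta_j)_{t_j<t_i}\big).$$
By the chain rule, the sum of these terms is at most the entropy of $s$. This is at most $n\Sigma(\delta)$, because $s$ takes at most $e^{n\Sigma(\delta)}$ values. Now apply the entropy inequality $\mathbb Eg\le I_i+\ln\mathbb E_i'e^g$ to $g=\pm1_E$. ∎

### B. The doubly exponential limit

The following converse to Lemma 2 holds for arbitrary gains. It is proved in Appendix C.

**Lemma 4.** *Fix $\rho>0$, $0<\epsilon\le1/20$ and $c\ge c_0(\rho,\epsilon)$, and put $\theta=e^{-(1+5\epsilon)\rho c}$. Let $d\le c^2K$, let $b\in\mathbb R^d$ be nonzero, and let $\mathcal S\subset\{\pm1\}^d$ have at most $e^{(1+2\epsilon)\rho cK}$ elements. With probability $1-o(1)$, uniformly in $d$, $b$ and $\mathcal S$, every vector $\sum_jb_js_j\zeta_j$ with $s\in\mathcal S$ has at least $\epsilon K$ coordinates of modulus at least $\theta|b|$.*

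**Theorem 3.** *For $0<\epsilon\le1/20$ and $c\ge c_0(\epsilon)$, any sequence of architectures of cost at most $c$ that retrieves with error $\delta$ satisfies*
$$\ln(1/\delta)\le4^{(1+6\epsilon)c}.$$

*Proof.* We may assume $c^2\delta\le\epsilon/16$, since otherwise the claim is immediate. Take $\theta$ from Lemma 4 with $\rho=\ln2$, and set
$$p=\tfrac14\Phi\Big(-\frac{4c}{\theta\sqrt\epsilon}\Big),\qquad\eta=\frac{p\epsilon}8.$$

*Step 1: many neurons see few possible inputs.* Call $j$ a hub if $d_j>c^2K$. There are at most $2n/c$ hubs. Let $U$ be the set of non-hubs with at most $(1+\epsilon)cK$ hub neighbours. At most $cKn$ links join hubs to non-hubs, so
$$\#U\ge n\Big(1-\frac2c-\frac1{1+\epsilon}\Big)\ge\frac{\epsilon n}2.$$
For $i\in U$, let $\mathcal S_i$ be the set of states of its neighbours in which at most $K$ non-hubs are wrong. Then
$$\#\mathcal S_i\le2^{(1+\epsilon)cK}(ec^2)^K\le2^{(1+2\epsilon)cK}.$$
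The wrong non-hubs have total degree at most $c^2K\delta n$. Hence the restriction of $s$ lies in $\mathcal S_i$ for all but $c^2\delta n$ neurons of $U$.

*Step 2: their crosstalk cannot be cancelled.* Put $u_i=\sum_{t_j<t_i}a_{ij}s_j\zeta_j$. Let $G_i$ be the event that $t_i>1-\eta$ and that $u_i$ has at least $\epsilon K$ coordinates of modulus at least $\theta|a_i|/2$. It is determined by $Y_i$.

Given $t_i>1-\eta$, Markov's inequality shows that the gains of the earlier neighbours have norm at least $|a_i|/2$, except with probability $4\eta/3$. Apply Lemma 4 to these gains, conditionally on the times. Since the times are independent of $s$,
$$\frac1n\sum_{i\in U}\mathbb P(G_i)\ge\eta\Big(\frac\epsilon2-c^2\delta-\frac{4\eta}3-o(1)\Big)\ge\frac{\eta\epsilon}4. \tag{10}$$

*Step 3: an independent neuron would feel a wrong field.* Define
$$f_i^-=\sum_{t_j<t_i}a_{ij}s_j+\zeta_i\cdot u_i,\qquad E_i=\{t_i>1-\eta,\ f_i^-\le-\sqrt K|a_i|\}.$$
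The first term of $f_i^-$ is at most $\sqrt{d_i}|a_i|\le c\sqrt K|a_i|$.

Reducing the moduli of the coefficients of a random sign sum can at most double its two-sided tail [18, Theorem 4.4]. On $G_i$, reduce $\lceil\epsilon K\rceil$ coordinates of $u_i$ to modulus $\theta|a_i|/2$ and the others to zero. By symmetry and the central limit theorem, an independent $\zeta_i$ then satisfies $\zeta_i\cdot u_i\le-2c\sqrt K|a_i|$ with probability at least $2p-o(1)$. Thus, for large $K$,
$$\mathbb P_i'(E_i)\ge p\,\mathbb P(G_i). \tag{11}$$

*Step 4: the later neighbours rarely repair it.* Condition on all the $\zeta_j$, hence on $s$, and on $t_i=1-v$. Each term of $f_i(s)$ enters $f_i^-$ independently with probability $1-v$. So $f_i^-$ has mean $(1-v)f_i(s)$ and variance at most
$$v\sum_ja_{ij}^2(1+\zeta_i\cdot\zeta_j)^2.$$
This bound does not involve $s$, and its expectation is $vK|a_i|^2$. Chebyshev's inequality gives
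$$\mathbb P\big(E_i,\ f_i(s)\ge0\big)\le\int_0^\eta v\,dv=\eta^2/2. \tag{12}$$

Combining (8)–(12) and letting $n,K\to\infty$,
$$\delta\ge\frac{p\eta\epsilon}8-\Sigma(\delta)-\frac{\eta^2}2=\frac{\eta^2}2-\Sigma(\delta).$$
Since $\delta+\Sigma(\delta)\le3\sqrt\delta$, we obtain $\ln(1/\delta)=O\big(c^2/(\epsilon\theta^2)\big)$. For large $c$ this is at most $4^{(1+6\epsilon)c}$. ∎

This completes the proof of Theorem 1.

The same argument shows that the rate $2\Sigma_\lambda$ in Theorem 2 is exact for each $\lambda$. For states of (3) with second-layer overlap at least $\lambda'$, take $U$ to be the first layer and $\mathcal S_i$ to be the at most $e^{\Sigma_{\lambda'}cK}$ such states of the second layer. Use $\rho=\Sigma_{\lambda'}$ and let $\lambda'\uparrow\lambda$.

### C. Why some layer has to make errors

The improvement disappears if every layer is required to be accurate.

**Proposition 4.** *Fix $\epsilon\in(0,1)$, let $\delta\le\delta_0(\epsilon)$, and put $\Lambda=\ln(1/\delta)$. Suppose that a sequence of cost at most $c$ retrieves with error $\delta$ through states satisfying*
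$$\sum_{j\in S}a_{ij}^2\le\Lambda^{-3}|a_i|^2\quad\text{for all }i. \tag{13}$$
*Then $c\ge(1-\epsilon)\Lambda$. For the Hopfield model, and for the ordinary BAM with any layer sizes, the conclusion holds without assuming (13).*

Condition (13) holds whenever the gains depend only on the pair of layers and each layer has an error fraction of at most $\Lambda^{-3}/2$. The number of layers is irrelevant.

*Proof.* Suppose that $c\le(1-\epsilon)\Lambda$, and choose $s$ so that (13) holds. At least $\epsilon n/2$ neurons have $d_i\le2(1-\epsilon^2)\Lambda K$. For each of them, $\sum_ja_{ij}\le\sqrt{d_i}|a_i|$, and the Berry–Esseen theorem gives
$$\mathbb P\big(f_i(\mathbf1)<-6\sqrt K|a_i|\big)\ge\Phi\big(-\sqrt{2(1-\epsilon^2)\Lambda}-6\big)-o(1)\ge\delta^{1-\epsilon^2/2}.$$
Write
$$f_i(\mathbf1)-f_i(s)=2\sum_{j\in S}a_{ij}+2\zeta_i\cdot v_i^-+2\zeta_i\cdot v_i^+,$$
where $v_i^-$ and $v_i^+$ are the sums of $a_{ij}\zeta_j$ over the earlier and the later elements of $S$. By (13), $|\sum_{j\in S}a_{ij}|\le\sqrt K|a_i|$. By (13) and the norm bound (A1), $|v_i^\pm|^2\le CK\Lambda^{-2}|a_i|^2$ with probability $1-o(1)$. Hoeffding's inequality now gives
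$$\mathbb P_i'\big(|\zeta_i\cdot v_i^-|>\sqrt K|a_i|\big)\le2e^{-\Lambda^2/(2C)}+o(1)\le\delta.$$
Apply the upper bound in (9), and repeat with the order reversed for $v_i^+$. Outside these two events, $|f_i(\mathbf1)-f_i(s)|\le6\sqrt K|a_i|$. So (8) yields
$$\tfrac\epsilon2\,\delta^{1-\epsilon^2/2}\le5\delta+2\Sigma(\delta),$$
which is false for small $\delta$.

For the Hopfield model, (13) is automatic. For a BAM with $N\ge\bar N$, we pass to a subsequence on which one of two cases holds. If $\bar N\ge\sqrt\delta N$, both layers have error fraction at most $2\sqrt\delta$, and (13) follows.

Suppose instead that $\bar N<\sqrt\delta N$. The cost is at most $\bar N/K$, so Theorem 3 forces $K\le\bar N$ eventually. Lemma 1 then gives $|m-e_1|\le C\delta^{1/4}$. In a stable state, a wrong neuron $j$ of the second layer has $|\xi_j\cdot(m-e_1)|\ge1$. By (4a), the fraction of such neurons is at most $C\sqrt\delta$, so (13) holds again. ∎

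## V. Retrieval by single-neuron dynamics

Reverberation in Theorem 2 requires an exact minimization over the small layer, and we do not claim that single flips achieve it. The cancellation can instead be spread over several layers, each encoding the residual left by the previous ones, as in adaptive one-bit quantization [19].

A *descent* is a sequence of flips, each of a neuron with $\sigma_ih_i<0$, continued until the state is stable. This includes noiseless sequential dynamics in any order. When there are no links inside layers, it also includes layer-by-layer parallel updates, with ties left unchanged.

**Theorem 5.** *There are absolute constants $C,\phi_0>0$ with the following property. For every small $\delta$ there is a sequence of layered networks of cost at most $C\ln\ln(1/\delta)$, without links inside layers, and with two distinguished small layers $A$ and $B$. W.h.p., for every $\mu$, every descent that starts with at most a fraction $\phi_0$ of errors relative to $\xi^\mu$ on each of $A$ and $B$ ends within $\delta n$ of $\xi^\mu$. The other layers may start in any state.*

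*Proof.* Put $q=0.9$, and let $\ell$ be the least integer with $2\exp(-q^{-2\ell}/32)\le\delta/4$. Thus $\ell=O(\ln\ln(1/\delta))$. Set $\omega=q^\ell/20$, $J=3/\omega$ and $\kappa=\omega^2/100$. Using Lemma 1, choose the following layers:

- $A$ and $B$ have sizes proportional to $K$ and are $\kappa$-regular.
- Layers $1,\dots,\ell$ have $bK$ neurons each, with $b$ absolute, and are $0.1$-regular.
- $V$ has $N$ neurons. The ratio $N/K$ is so large that $V$ is $\delta/4$-regular, while the other layers contain at most $\delta N/2$ neurons and at most $KN$ links among themselves.

Define $r_k=m_A-\sum_{j=1}^kq^{j-1}m_j$ and $u=\sum_{k=1}^\ell q^{k-1}m_k$, and let
$$\frac Hn=-J^{\ell+1}m_A\cdot m_B-\sum_{k=1}^\ell J^{\ell+1-k}\,m_k\cdot r_{k-1}-m_V\cdot u. \tag{14}$$
This has the form (1). Since $V$ is linked only to layers $1,\dots,\ell$, the cost is at most $b\ell+1$.

All overlap vectors have norm at most $1.05$, so $|r_k|,|u|\le12$. The field on a neuron $i$ is a positive multiple of $\xi_i\cdot v$, where $v=m_A$ on $B$ and $v=u$ on $V$. On $A$ and on layer $k$, the vector $v$ is within $1.05/(J-1)\le\omega$ of $m_B$ and of $r_{k-1}$, respectively.

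*Layers $A$ and $B$.* The terms of (14) after the first have total modulus at most $7\omega J^{\ell+1}$. By (5) and the decrease of $H$, we have $m_A\cdot m_B\ge1-\varrho$ throughout the descent, with $\varrho=O(\sqrt{\phi_0}+\omega)$. By (5) and (6), both vectors are then within $O(\sqrt\varrho)$ of a common point $\pm e_\nu$. Each flip moves them by $o(1)$, so this point is always $e_\mu$.

In the final state, let $y=\max(|m_A-e_\mu|,|m_B-e_\mu|)$. It is smaller than any given constant if $\phi_0$ and $\delta$ are small. If $y>\omega$, the fields on $A$ and $B$ come from vectors within $2y$ of $e_\mu$. Stability, (4c) and (5) then give
$$y\le4e^{-1/(64y^2)}+4\sqrt\kappa\le y/2+0.4\,\omega<y.$$
Hence $|m_A-e_\mu|\le\omega$.

*Layers $1,\dots,\ell$.* We claim that $|r_k|\le2q^k-\omega$ in the final state. This is clear for $k=0$. Assume it for $k-1$ and put $R=2q^{k-1}$. The vector $v$ driving layer $k$ has $|v|\le R$. Stability, (4b) and Khintchine's inequality $\mathbb E|\xi\cdot v|\ge|v|/\sqrt2$ [20] give $m_k\cdot v\ge0.6|v|$. Therefore
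$$\big|v-\tfrac R2m_k\big|^2\le|v|^2-0.6R|v|+0.275R^2\le0.675R^2.$$
It follows that $|r_k|\le0.83R+\omega\le qR-\omega$, which proves the claim.

*Layer $V$.* Since $u=m_A-r_\ell$, we have $|u-e_\mu|\le2q^\ell$. By (4c) and the choice of $\ell$, at most $\delta N/2$ neurons of $V$ are wrong. The other layers add at most $\delta N/2$ errors. ∎

## VI. Conclusions

At small error, the saving of weights observed in Ref. [9] can be improved exponentially by architecture alone, and Eq. (2) gives the exact asymptotic limit. Two layers suffice to approach it, provided that the small one has lateral inhibition and is allowed to make errors. Additional layers cannot improve the leading constant, but they make the optimal order accessible to ordinary dynamics.

These results are asymptotic in $\delta$ and use a large asymmetry. They do not determine the best architecture at errors of a few percent, which is the regime of the critical loads in Ref. [9]. We also do not know whether single-neuron dynamics can reach the constant $1/2$, or whether the equilibrium behaviour of Theorem 2 is possible with nonnegative gains.

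## Appendix A: Regular layers

We use three standard facts about random signs, each valid with probability $1-O(e^{-K})$ [21, Theorems 4.4.5, 4.6.1 and 8.1.6].

1. A sign matrix $\Xi$ with $d$ rows and at most $K$ columns satisfies
$$\|\Xi\|\le C(\sqrt d+\sqrt K). \tag{A1}$$
2. An $M\times K$ sign matrix with $M\ge K$ satisfies $\|\Xi^T\Xi/M-I\|\le C\sqrt{K/M}$.
3. A centred process on the unit ball of $\mathbb R^K$, with $X_0=0$ and increments of sub-Gaussian norm at most $a|v-v'|$, satisfies $\sup_v|X_v|\le Ca\sqrt K$.

*Proof of Lemma 1.* The second fact is (4a). For a 2-Lipschitz function $\varphi$, the third applies to
$$X_v=\frac1M\sum_i\varphi(\xi_i\cdot v)-\mathbb E\varphi(\xi\cdot v)$$
with $a=C/\sqrt M$. The choice $\varphi(z)=|z|$ gives (4b). The choice $\varphi(z)=\min\{1,(2|z|-1)_+\}$, together with Hoeffding's inequality, gives (4c) for $|v|\le1$. For $|v|>1$, (4c) is trivial. The bounds (5) follow from (4a), since $m=\Xi^T\sigma/M$ and $|\sigma-\Xi e_\mu|^2=4\phi M$.

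For (6) we use a simple form of the Friedgut–Kalai–Naor argument [22]. Let $|v|=1$, $Z=\xi\cdot v$ and $Y=Z^2-1$. Then
$$\mathbb EY^2=2\Big(1-\sum_\mu v_\mu^4\Big)\ge2(1-\|v\|_\infty)=D(v)^2.$$
Bonami's inequality $\|Y\|_4\le3\|Y\|_2$ and Hölder's inequality give $\|Y\|_2\le9\|Y\|_1$. Applying Cauchy–Schwarz to $Y=(|Z|-1)(|Z|+1)$ gives $\|Y\|_1^2\le8(1-\mathbb E|Z|)$. Hence $\mathbb E|Z|\le1-D(v)^2/648$. Finally, $m\cdot v\le M^{-1}\sum_i|\xi_i\cdot v|$, so (4b) yields (6). ∎

## Appendix B: Cancelling the crosstalk

Without the prescribed overlap $y$, Lemma 2 would follow from the capacity of the symmetric binary perceptron [23]. That overlap correlates the admissible states and spoils the plain second-moment argument. We therefore add the patterns one at a time, a strategy used for perceptrons by Talagrand and by Nakajima and Sun [24]. The important point below is that $C_\rho$ does not depend on $\vartheta$.

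**Lemma 5.** *For $\rho>0$ there is $C_\rho>0$ with the following property. Let $0<\vartheta\le1$ and $M\ge M_0(\rho,\vartheta)$. Let $\nu$ be a probability measure on $\{\pm M^{-1/2}\}^M$ whose atoms have mass at most $e^{-\rho M}$. Put*
$$\psi(z)=e^{-z^2/(2\vartheta^2)},\qquad F(g)=\ln\int\psi(g\cdot x)\,d\nu(x).$$
*If $g$ is a vector of independent uniform signs, then $\mathbb EF(g)\ge\ln\vartheta-C_\rho$.*

*Proof. Reduction to Gaussian $g$.* Since $x_j^2=1/M$, the derivative $\partial_j^3F$ is the third cumulant of $-(g\cdot x)x_j/\vartheta^2$ under $\nu$ tilted by $\psi(g\cdot x)$. The tilt decreases with $|g\cdot x|$, so it can only lower the mean of $|g\cdot x|^3$. Hence
$$|\partial_j^3F|\le8\vartheta^{-6}M^{-3/2}\int|g\cdot x|^3d\nu.$$
By Taylor's formula, replacing the signs one at a time by standard Gaussians changes $\mathbb EF$ by $O(\vartheta^{-6}M^{-1/2})$. We may therefore take $g$ Gaussian.

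*Removing a few directions.* Fix $r\in(0,1/4)$ with $\Sigma(4r^2)\le\rho/2$, and let $\tau>0$ be chosen below. Let $\Pi$ project onto the eigenvectors of $\int xx^Td\nu$ with eigenvalue above $\tau$. Its rank is at most $1/\tau$. Write $x^\perp=x-\Pi x$ and $\mathcal A=\{x:|x^\perp|\ge r\}$.

Cover the unit ball of the range of $\Pi$ by at most $(3/r)^{1/\tau}$ balls of radius $r$. Each point outside $\mathcal A$ is within $2r$ of a centre, and two points near the same centre differ in at most $4r^2M$ coordinates. Thus, for large $M$,
$$\nu(\mathcal A^c)\le(3/r)^{1/\tau}e^{M\Sigma(4r^2)-\rho M}\le\tfrac12.$$

*Averaging over the other directions.* Let $X=\int_{\mathcal A}\psi(g\cdot x)\,d\nu\le e^F$ and $\bar X=\mathbb E[X\mid\Pi g]\le1$. A Gaussian integral gives
$$\bar X\ge\frac\vartheta{\sqrt2}\int_{\mathcal A}e^{-(g\cdot\Pi x)^2/(2r^2)}\,d\nu.$$
By Jensen's inequality, $\mathbb E\ln\bar X\ge-Q$, where $Q=\ln(3/\vartheta)+1/(2r^2)$. The Gaussian Poincaré inequality gives
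$$\operatorname{Var}(X\mid\Pi g)\le\sup_g\Big|\int_{\mathcal A}\psi'(g\cdot x)\,x^\perp d\nu\Big|^2\le\frac\tau{\vartheta^2}.$$
Splitting according to whether $\bar X<\tau^{1/4}$, we obtain
$$\mathbb P(X<\bar X/2)\le\frac{4Q}{\ln(1/\tau)}+\frac{4\sqrt\tau}{\vartheta^2}.$$
Choose $\tau=\tau(\rho,\vartheta)$ so that the right side is at most $\vartheta^4$. Jensen's inequality also gives
$$-\frac1{2\vartheta^2}\int(g\cdot x)^2d\nu\le F\le0, \tag{B1}$$
so $\|F\|_2\le\vartheta^{-2}$. By Cauchy–Schwarz, the event $X<\bar X/2$ contributes at least $-1$ to $\mathbb EF$. Elsewhere $F\ge\ln(\bar X/2)$, which is negative. Hence $\mathbb EF\ge-Q-\ln2-1$. ∎

*Proof of Lemma 2.* It suffices to treat $\mu=1$ with failure probability $O(K^{-2})$. By a change of signs, assume that the first pattern is $\mathbf1$. Put
$$M=\bar N,\qquad\vartheta=\tfrac12e^{-(1-\epsilon)\Sigma_\lambda c},\qquad\rho=\epsilon\Sigma_\lambda/2.$$
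Let $\Omega$ be the set of states with $|\bar m_1-y|\le2/M$. Since $y\le\lambda$, we have $\ln\#\Omega\ge M\Sigma_\lambda-o(M)$. Define
$$Z_k=\sum_{\bar\sigma\in\Omega}\exp\Big(-\frac M{2\vartheta^2}\sum_{\mu=2}^k\bar m_\mu^2\Big).$$
Let $T$ be the first $k$ with $Z_k<e^{\rho M}$, or $T=K$ if there is none.

For $2\le k\le T$, the Gibbs measure associated with $Z_{k-1}$ has atoms of mass at most $e^{-\rho M}$. By Lemma 5, the increment $\ln(Z_k/Z_{k-1})$ has conditional mean at least $\ln\vartheta-C_\rho$. By (B1), its conditional fourth moment is $O(\vartheta^{-8})$. Burkholder's inequality shows that the sum of the centred increments up to $T$ has fourth moment $O(K^2)$. That sum is therefore at least $-K$, except with probability $O(K^{-2})$. In this case
$$\ln Z_T\ge M\Sigma_\lambda-o(M)-K\big[(1-\epsilon)\Sigma_\lambda c+C_\rho+2\big]\ge\rho M,$$
provided that $\rho c>C_\rho+3$.

Thus $T=K$ and $Z_K\ge1$. Some term of $Z_K$ is then at least $2^{-M}$. The corresponding state has $\sum_{\mu\ge2}\bar m_\mu^2\le2\vartheta^2\ln2$, so $|\bar m-ye_1|\le2\vartheta$ for large $M$. ∎

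## Appendix C: The limit on cancellation

*Proof of Lemma 4.* We separate concentrated from spread coefficients, in the manner of Rudelson and Vershynin [25]. Normalize $|b|=1$. Let $b'$ retain the entries of modulus above $K^{-1/3}$, of which there are at most $K^{2/3}$, and put $b''=b-b'$. Split $u=\sum_jb_js_j\zeta_j=u'+u''$ accordingly.

*Case $|b''|\ge c^{-2}$.* Fix $s$. Conditioning on $u'$ and applying the Berry–Esseen theorem to $u''$ gives, for large $K$,
$$\mathbb P(|u_\mu|<\theta)\le c^2(\theta+CK^{-1/3})\le2c^2\theta.$$
The coordinates are independent. The probability that the conclusion fails for some $s\in\mathcal S$ is therefore at most
$$e^{(1+2\epsilon)\rho cK}\,2^K\,(2c^2\theta)^{(1-2\epsilon)K}.$$
Since $(1-2\epsilon)(1+5\epsilon)\ge1+5\epsilon/2$, this tends to zero when $c$ is large.

*Case $|b''|<c^{-2}$.* Now $|b'|\ge1/2$, and the Paley–Zygmund inequality gives $\mathbb P(|u_\mu'|\ge1/4)\ge3/16$ for fixed $s$. Only $2^{K^{2/3}}$ choices of signs matter for $u'$. By Hoeffding's inequality and a union bound, w.h.p. each of them gives at least $K/6$ coordinates with $|u_\mu'|\ge1/4$.

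By (A1), w.h.p. $|u''|\le C\sqrt K/c$ for all $s$. For large $c$, at most $K/15$ coordinates of $u''$ can then exceed $1/8$ in modulus. At least $K/10\ge\epsilon K$ coordinates satisfy $|u_\mu|\ge1/8\ge\theta$. ∎

## References

[1] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[2] C. M. Newman, Neural Networks **1**, 223 (1988).

[3] J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).

[4] D. Loukianova, Probab. Theory Relat. Fields **107**, 161 (1997).

[5] J. Komlós and R. Paturi, *Effect of connectivity in associative memory models*, Proc. FOCS (1988).

[6] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[7] B. Kosko, IEEE Trans. Syst. Man Cybern. **18**, 49 (1988).

[8] J. Kurchan, L. Peliti and M. Saber, J. Phys. I France **4**, 1627 (1994).

[9] A. Barra, G. Catania, A. Decelle and B. Seoane, *Thermodynamics of bidirectional associative memories*, arXiv:2211.09694.

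[10] E. Agliari et al., *Generalized hetero-associative neural networks*, arXiv:2409.08151.

[11] A. Alessandrelli, A. Barra, A. Ladiana, A. Lepre and F. Ricci-Tersenghi, arXiv:2505.18796.

[12] E. Agliari, A. Alessandrelli, A. Barra, M. S. Centonze and F. Ricci-Tersenghi, arXiv:2501.16789.

[13] I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).

[14] A. Barra, F. Durante, A. Ladiana and M. Marra Solazzo, arXiv:2605.13721.

[15] E. Agliari, A. Barra, A. Ladiana and A. Lepre, arXiv:2607.29554.

[16] D. W. Tank and J. J. Hopfield, IEEE Trans. Circuits Syst. **33**, 533 (1986).

[17] M. Boerlin, C. K. Machens and S. Denève, PLoS Comput. Biol. **9**, e1003258 (2013).

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

[19] R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters, IEEE Trans. Inf. Theory **63**, 3368 (2017).

[20] S. J. Szarek, Studia Math. **58**, 197 (1976).

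[21] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[22] E. Friedgut, G. Kalai and A. Naor, Adv. Appl. Math. **29**, 427 (2002).

[23] B. Aubin, W. Perkins and L. Zdeborová, J. Phys. A **52**, 294003 (2019); E. Abbe, S. Li and A. Sly, Proc. FOCS (2021).

[24] M. Talagrand, Random Struct. Algorithms **15**, 436 (1999); S. Nakajima and N. Sun, Proc. SODA (2023).

[25] M. Rudelson and R. Vershynin, Adv. Math. **218**, 600 (2008).
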